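# Simple Random Sampling with Logarithmically Many Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

ScaSRS (Meng, 2013) draws a simple random sample of size $k$ from a stream of unknown length $n$. It leaves about $\sqrt k$ items undecided and settles them individually at the end. We ask whether they can be settled in bulk. Suppose that items may be merged into *bundles* that can never be split, so that a bundle can be replaced by its sum, its Gram matrix, or any other mergeable statistic. We show that $\Theta(\log k)$ bundles are necessary and sufficient. Our algorithm, BunSRS, is exactly uniform and never fails. With $(1+\varepsilon)\log_2 n+O_\varepsilon(1)$ bundles in expectation, it even allows the sample size to be chosen after the scan. The lower bound extends to arbitrary streaming algorithms: the total of a sample of long integers requires $\Omega(\log k)$ words, even with constant error in total variation. For short integers and a fixed sampling probability, a constant number of words achieves vanishing error.

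## 1 Introduction

A simple random sample (SRS) is a uniformly distributed $k$-subset of $n$ items. Often the sample is wanted only through an aggregate. A permutation test needs group totals, and cross-validation of a linear model needs one Gram matrix per fold. The aggregate of a Bernoulli sample takes a single accumulator. When the sample size must be exact and $n$ is unknown, however, existing algorithms hold polynomially many individual items.

ScaSRS (Meng, 2013) isolates the difficulty. Its accepted items can be aggregated at once and its rejected items forgotten, so only the waiting list must be stored. We ask whether the waiting list has to be a list.

**Definition 1.** *A bundle algorithm maintains disjoint sets of items, called bundles. Each item arrives as a bundle of size one. The algorithm may merge or discard bundles, but may not split them. Whenever the stream ends, it returns a union of its bundles.*

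For any statistic computed by an associative and commutative operation, one accumulator per bundle suffices. Alternatively, each bundle can be a file, and the sample is then obtained by deleting some of the files, with no sorting step. Throughout, the stream, its length and the requested sizes are independent of the algorithm's coins.

We consider both streaming scenarios of (Meng, 2013). Either $k$ is given, or a sampling probability $p$ is given and $k=\lfloor pn\rfloor$. In both, $O(\log k)$ bundles suffice, and this is optimal for samples of at most half of the items.

Section 2 reviews earlier algorithms. Section 3 develops BunSRS, and Section 4 applies it to parallel sampling, stratified sampling and resampling. Section 5 proves the lower bounds and shows why one of them needs long items.

## 2 One-Pass SRS Algorithms

If $n$ and $k$ are known, selection-rejection (Fan et al., 1962) decides each item on arrival and needs one bundle. If only $k$ is known, the reservoir algorithm (Vitter, 1985) holds $k$ separate items. If only $p$ is known, ScaSRS adds thresholds to the random sort of (Sunter, 1977). It wait-lists $O(\log n+\sqrt{k\log n})$ items and has a small probability of failure.

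Later work distributes reservoirs by hypergeometric allocation (Sanders et al., 2018) and merges samples (Ting, 2021), but still stores individual items. In resampling, the usual remedy is to give up the exact size, as the Poisson bootstrap does (Oza & Russell, 2001). We know of no earlier polylogarithmic storage bound for the aggregate of an SRS with unknown $n$, and of no nontrivial lower bound.

Several of our ingredients are known. Geometric levels are standard in streaming (Flajolet & Martin, 1985). Integer partitions from which all prescribed sizes can be assembled are studied in (Brown, 1961) and (Jones & Carlsson, 2019). Generating a random walk together with its future extremum is a tool of perfect simulation (Ensor & Glynn, 2000; Blanchet & Sigman, 2011). Our main lower bound adds up information over time scales, in the spirit of (Pătraşcu & Demaine, 2006).

## 3 BunSRS: A Bundled SRS Algorithm

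We first solve a more general problem. An integer $r\ge2$ is fixed in advance. After the scan we receive quotas $k_1,\dots,k_r\ge0$ with sum $n$, and must return a uniformly random partition into classes of these sizes. SRS is the case $r=2$.

Fix $0<\varepsilon\le1/2$ and put $\alpha=(1-\varepsilon)/r$.

### 3.1 Deciding Items in Bulk

Every item enters level $0$. Each level independently keeps an entering item with probability $\alpha$, and otherwise passes it to the next level. Let $M_j$ be the number of items that reach level $j$, and let $B_j=M_j-M_{j+1}$ be the number kept there. Call level $j$ *light* if $B_j\le\lceil M_j/r\rceil$, or equivalently if

$$M_j-rB_j>-r. \tag{1}$$

**Algorithm 1** Assign

```
for j = 0, 1, 2, ... do
    if level j is light then
        Give all its items to the class with the largest remaining quota.
    else
        Take its items in uniformly random order, and give each
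        to the class with the largest remaining quota.
    end if
end for            (ties go to the class of smallest index)
```

**Theorem 1.** *Algorithm 1 returns a uniformly random partition with class sizes $k_1,\dots,k_r$.*

*Proof.* When level $j$ is considered, the remaining quotas sum to $M_j$, so the largest is at least $\lceil M_j/r\rceil$. A light level therefore fits, and so does a single item. Hence every quota is met exactly.

The levels of the items are i.i.d., and the algorithm treats items symmetrically. The law of the output is thus invariant under permutations of the items. These permutations act transitively on the partitions with the given sizes. □

### 3.2 Sealing Levels on the Fly

The items of a level can be merged as soon as the level is certain to stay light forever. As a function of the number of items received, the left side of (1) is a random walk. Its steps are $+1$ (pass) and $-(r-1)$ (keep), and its drift is $\varepsilon$.

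The past of this walk never guarantees that it will stay above $-r$. But the algorithm produces the coins itself, so it can draw the future minimum first.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. bounded integers with positive mean and partial sums $Y_t$. Put $D_t=Y_t-\min_{u\ge t}Y_u$, and let $\pi$ be the law of $D_0$. The process $(\xi_t,D_t)$ can be generated as follows. Draw $D_0$ from $\pi$. Then, given $D_t=d$, draw $(\xi_{t+1},D_{t+1})=(x,d')$ with probability*

$$\frac{\Pr\{\xi_1=x\}\,\pi(d')}{\pi(d)}\;\mathbf 1_{d=\max(0,\,d'-x)}. \tag{2}$$

*Proof.* The variable $D_t$ is finite almost surely, depends only on $\xi_{t+1},\xi_{t+2},\dots$, and has law $\pi$. It satisfies

$$D_t=\max(0,\,D_{t+1}-\xi_{t+1}). \tag{3}$$

By (3), the history up to time $t$ is determined by $\xi_1,\dots,\xi_t$ and $D_t$. The first $t$ steps are independent of $(D_t,\xi_{t+1},D_{t+1})$, so it suffices to condition on $D_t$. Since $\xi_{t+1}$ and $D_{t+1}$ are independent, (2) follows from (3) and Bayes' rule. □

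For the walk of a level, balancing the flow of (3) across the cut between $d-1$ and $d$ gives

$$(1-\alpha)\pi(d)=\alpha\sum_{i=1}^{r-1}\pi(d-i),\qquad d\ge1,$$

where $\pi$ vanishes on negative integers. Summing over $d$ gives $\pi(0)=\varepsilon/(1-\alpha)$. So (2) is explicit.

For $r=2$ and $\alpha=1/3$ we get $\pi(d)=2^{-d-1}$, and the rule is as follows.

- If $D>0$, then with probability $2/3$ keep the item and decrement $D$. Otherwise pass it and increment $D$.
- If $D=0$, pass the item, and set $D=1$ with probability $1/3$.

Call a level *sealed* if $Y_t-D_t>-r$. The quantity $Y_t-D_t$ is the future minimum, so a sealed level stays sealed and light.

### 3.3 The Algorithm

**Algorithm 2** BunSRS

```
for each item do
    for j = 0, 1, 2, ... until the item is kept do
        If level j is new, draw its counter D from π.
        Use (2) to keep or pass the item and to update D.
        If level j is sealed, merge all its items into one bundle.
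    end for
end for
Read the quotas and run Algorithm 1.
```

**Theorem 2.** *For every $n$ and all quotas, BunSRS returns an exactly uniform partition and never splits a bundle. The expected number of bundles after $n$ items is at most*

$$\frac{\ln(1+n/r)}{-\ln(1-\alpha)}+\frac{17r}{\varepsilon^2}.$$

*In expectation it uses $O(r\log(n+1))$ counters, and an item visits at most $2r$ levels.*

*Proof.* By Lemma 1, the levels use independent sequences of i.i.d. coins, so Theorem 1 applies. Algorithm 1 separates the items of a level only if the level is not light. Such a level is unsealed, and its items are still singletons.

Put $\mu_j=n(1-\alpha)^j$. The expected number of levels that keep at least one item is at most

$$\sum_j\min(1,\alpha\mu_j)\le\frac{\ln\max(1,\alpha n)}{-\ln(1-\alpha)}+1+\frac1\alpha. \tag{4}$$

The same sum with $\mu_j$ in place of $\alpha\mu_j$ bounds the number of levels reached, each of which needs three counters. An item visits $1/\alpha\le2r$ levels on average.

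It remains to count the items in unsealed levels. Let $\lambda=\varepsilon/(2r)$ and $\gamma=\varepsilon^2/(4r)$. Since $e^{\varepsilon/2}-1\le\varepsilon/2+\varepsilon^2/4$,

$$\varphi:=\mathbf E[e^{-\lambda\xi_1}]\le\exp\big(-\lambda+\alpha(e^{\lambda r}-1)\big)\le e^{-\gamma}.$$

Thus $e^{-\lambda Y_t}$ is a nonnegative supermartingale. Consider a level that has received $m$ items and kept $B$ of them. Given its first $m$ coins, the maximal inequality shows that it is unsealed with probability at most $e^{-\lambda(Y_m+r)}\le e^{-\lambda Y_m}$. Therefore

$$\mathbf E[B\,\mathbf 1_{\rm unsealed}]\le\mathbf E[Be^{-\lambda Y_m}]=m\alpha e^{\lambda(r-1)}\varphi^{m-1}\le2\alpha m e^{-\gamma m}.$$

The count $M_j$ is independent of the coins of level $j$ and is binomial with parameters $n$ and $\theta=(1-\alpha)^j$. We have

$$\mathbf E[M_je^{-\gamma M_j}]=\mu_je^{-\gamma}\big(1-\theta(1-e^{-\gamma})\big)^{n-1}\le\mu_j\big(1-\theta(1-e^{-\gamma})\big)^{n}\le\mu_je^{-\gamma\mu_j/2}.$$

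As $\alpha\mu_j=\mu_j-\mu_{j+1}$, the expected number of items in unsealed levels is at most

$$2\sum_j(\mu_j-\mu_{j+1})e^{-\gamma\mu_j/2}\le2\int_0^\infty e^{-\gamma x/2}\,dx=\frac{16r}{\varepsilon^2}.$$

Adding (4) and using $1+1/\alpha\le r/\varepsilon^2$ proves the bound. □

For a sense of scale, take $r=2$, $\alpha=1/3$ and $n=1.5\times10^9$. Then (4) is below $54$, and the full bound, whose additive term we have not optimized, is below $360$. These bundles serve every sample size. For the same $n$, known in advance, and the single rate $p=0.1$, the waiting list reported in (Meng, 2013) has $1.1\times10^5$ items.

### 3.4 When $k$ or $p$ Is Given

Advance knowledge of either parameter replaces $\log n$ by $\log k$.

**Theorem 3.** *Suppose that only $k$ is given and $n\ge k\ge1$, or that only $p$ is given and $k=\lfloor pn\rfloor$. There is a bundle algorithm that always returns an exact SRS and holds $O(\log(k+2))$ bundles and counters in expectation.*

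*Proof.* Use $r=2$ and $\alpha=1/3$.

*Only $k$ is given.* Let $j^*$ be the largest index with $M_{j^*}\ge k$, or $0$ while there is none. This index never decreases, so we discard the levels below it. At the end, run Algorithm 1 on the remaining levels with quotas $k$ and $M_{j^*}-k$. The output has size $k$ and a permutation-invariant law, so it is uniform.

The discarded levels need no counters, as one fresh coin of bias $(2/3)^{j^*}$ can replace them. Indeed, the time at which a level is discarded depends only on coins already used, so this replacement leaves the coin process i.i.d.

Fewer than $k$ items reach level $j^*+1$, which is the first level with this property. The expected number of levels reached from there on is at most $\sum_{i\ge0}\min(1,k(2/3)^i)=O(\log(k+2))$. Unsealed levels contribute $O(1)$ items, as before.

*Only $p$ is given.* For $p>1/2$, use Theorem 2. Otherwise put

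$$g=\lfloor1/p\rfloor,\qquad z=1-\frac1g,\qquad\rho=\frac{1-z}{1-z^g}\in\Big(\frac1g,\frac2g\Big).$$

A gate admits each item to BunSRS with probability $\rho$. Give an admitted item the step $\xi=g-1$, and any other item the step $\xi=-1$. The mean step is positive and $\mathbf E[z^\xi]=1$. The walk descends by unit steps, so optional stopping gives $\Pr\{D_0\ge d\}=z^d$.

Generate the gate by Lemma 1, so that $D_0$ is known before the scan. If $G$ of the first $n$ items are admitted, then $gG-n\ge-D_0$. Hence, for every $n$,

$$k-G\le n/g-G\le D_0/g.$$

Using independent coins, maintain a reservoir of capacity $\lfloor D_0/g\rfloor$ on the items not admitted. Its expected size is less than one. If $G\ge k$, draw the sample from BunSRS. Otherwise return all admitted items together with $k-G$ random items of the reservoir.

Conditionally on the entire gate sequence, the output is a uniform $k$-subset or a uniform $k$-superset of the admitted set. That set has a permutation-invariant law, so the output is uniform. Finally $\mathbf E[G]=\rho n\le4pn$, and the storage bound follows from Theorem 2 and Jensen's inequality. □

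## 4 Stratified Sampling and Resampling

Since quotas are read last, machines need not communicate during the scan, and the allocation may depend on the data.

**Theorem 4.** *Let the items be divided into $m$ groups of unknown sizes $n_1,\dots,n_m$, each scanned by an independent copy of BunSRS. With $O(\sum_i\log(n_i+1))$ bundles in expectation, one can return either*

1. *an exact stratified sample, for any allocation computed from the data after the scan, or*
2. *an exact SRS of the union, of any size chosen after the scan.*

*Proof.* The allocation is independent of the coins of the copies, so part 1 follows by applying Theorem 2 to each group. For part 2, draw the allocation from the multivariate hypergeometric distribution, as in (Sanders et al., 2018). This is the law of the group counts of an SRS. Given these counts, the parts of an SRS in the different groups are independent and uniform. □

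Part 1 includes proportional allocation, and also Neyman allocation with variances computed during the same scan.

The same freedom serves resampling. One copy of BunSRS per replicate gives an exact Monte Carlo permutation test for any function of groupwise aggregates, even if the group sizes are unknown until the end. One copy with $r$ classes gives balanced $r$-fold cross-validation. The classical bootstrap follows as well.

**Theorem 5.** *Suppose that only an upper bound $N\ge2$ on $n$ is known, and let $0<\delta<1$. With $O(\log(N/\delta)\log(n+1))$ bundles in expectation, one can assign weights that are constant on bundles and whose law is within total variation distance $\delta$ of $\mathrm{Multinomial}(n;1/n,\dots,1/n)$.*

*Proof.* Let $r\ge2$ be the least integer with $r!\ge N/\delta$. After the scan, generate a multinomial vector by successive binomial draws, recording only the number $k_i$ of its coordinates equal to $i$, for $0\le i<r$. Some coordinate is at least $r$ with probability at most $n\binom nr n^{-r}\le\delta$.

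If this does not happen, use the quotas $k_0,\dots,k_{r-1}$ and give weight $i$ to class $i$. Given these counts, a multinomial vector is uniformly arranged, and by Theorem 2 so is our output. □

## 5 Optimality

We write $[n]=\{1,\dots,n\}$ and $d_{TV}$ for total variation distance. Entropies are in bits.

### 5.1 Sizes Chosen after the Scan

A short argument, of the kind used in (Brown, 1961; Jones & Carlsson, 2019), shows that the leading constant in Theorem 2 tends to the best possible one as $\varepsilon\to0$.

**Theorem 6.** *If $b$ bundles holding $n$ items can meet all quotas $k_1,\dots,k_r$ with sum $n$, then*

$$b\ge\frac{\ln(1+n/(r-1))}{-\ln(1-1/r)}.$$

*Proof.* Let the sizes be $m_1\le\dots\le m_b$, with partial sums $T_j$. We have $(r-1)(m_j-1)\le n$, since otherwise all quotas could be chosen below $m_j$. So we may request $r-1$ classes of size $m_j-1$. These must be filled with smaller bundles, whence $(r-1)(m_j-1)\le T_{j-1}$. Thus $T_j+r-1\le\frac r{r-1}(T_{j-1}+r-1)$, and we iterate from $T_0=0$ to $T_b=n$. □

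### 5.2 Sizes Prescribed in Advance

When $k$ or $p$ is given, the preceding argument does not apply. Only one size is requested at each time, and items arriving later can absorb a discrepancy. We instead show that the sample reveals where the stream ended, one digit per time scale. We need the following two facts.

**Lemma 2.** *A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Such a sum, with variance $\sigma^2>0$, takes each value with probability at most $1/(2\sigma)$ (Baillon et al., 2016, Theorem 1).*

For the rest of this subsection, let $p\le1/2$ and let $pN$ exceed a large absolute constant. Let either $k(n)=\lfloor pn\rfloor$, or $k(n)=k$ be constant with $p=k/N$. All implied constants are absolute.

**Theorem 7.** *For $N\le n\le2N$, let $S_n\subseteq[n]$ be a random set whose law is within total variation distance $1/4$ of a uniform $k(n)$-subset. The sets may be coupled arbitrarily. Let $R_t$ be the rank over $\mathbb Q$ of the indicator vectors of $S_n\cap[t]$, $t\le n\le2N$. Then $\mathbf E[R_t]=\Omega(\log(pN))$ for some $t\in[N,2N]$.*

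*In particular, a bundle algorithm with error at most $1/4$ holds $\Omega(\log(pN))$ bundles in expectation at some time in $[N,2N]$.*

*Proof.* For the last statement, let $S_n$ be the output if the stream ends at $n$. For $n\ge t$, the set $S_n\cap[t]$ is a union of bundles held at time $t$, so there are at least $R_t$ bundles.

For the first, let $K\ge4$ be a large integer constant. Let $J$ be the largest integer with $2\lceil1/p\rceil K^J\le N$, so that $J\ge\log_K(pN)-2$. Draw fair bits $b_1,\dots,b_J$, independently of each other and of the sets, and put

$$\ell_j=\lceil1/p\rceil K^{J+1-j},\qquad t_j=N+\sum_{i\le j}b_i\ell_i,\qquad n=t_J\le2N.$$

Set $t_{-1}=0$ and $X_j=S_n\cap[t_{j-1}]$ for $0\le j\le J$.

**Step 1: $X_j$ predicts $b_j$.** Write $t=t_{j-1}$, which is determined by the earlier bits $b_{<j}$. Let $\mu=p\ell_j\ge K$ and $Z=|X_j|$. Then

$$p(n-t)\le2\mu/K\ \text{ if }b_j=0,\qquad p(n-t)\ge\mu\ \text{ if }b_j=1.$$

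Condition on all the bits, and suppose for now that $S_n$ is exactly uniform. Then $Z$ is hypergeometric with mean $k(n)t/n$. Since $p/2\le k(n)/n\le p$ and $t\ge n/2$, its variance satisfies

$$p(n-t)/8\le\sigma^2\le p(n-t).$$

If $k(n)=\lfloor pn\rfloor$, guess $b_j=0$ exactly when $|Z-pt|\le1+\sqrt\mu\,K^{-1/4}$. The mean of $Z$ is within $1$ of $pt$. When $b_j=0$, Chebyshev's inequality bounds the error probability by $2K^{-1/2}$. When $b_j=1$, Lemma 2 bounds it by $O(K^{-1/4})$.

If $k(n)=k$, guess $b_j=0$ exactly when $k-Z\le\mu/4$. When $b_j=0$, the nonnegative variable $k-Z$ has mean at most $2\mu/K$. When $b_j=1$, its mean is at least $\mu/2$ and its variance is at most its mean. By the inequalities of Markov and Chebyshev, respectively, the error probability is at most $8/K$.

Fix $K$ so that all these bounds are at most $1/12$. Under the true law of $S_n$, the guess then errs with probability at most $1/12+1/4=1/3$. By Fano's inequality,

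$$H(b_j\mid b_{<j},X_j)<0.92. \tag{5}$$

**Step 2: low rank makes $X_j$ cheap to describe.** Let $\mathcal S$ denote the whole family of sets. Let $Q_t$ be the set of positions $s\le t$ of the form $s=\min(S_u\triangle S_v)$ with $u,v\ge t$. Vectors with distinct first nonzero positions are linearly independent, so $|Q_t|\le R_t$. Put

$$I_j=(t_{j-2},t_{j-1}],\qquad A_j=Q_n\cap I_j.$$

The intervals are disjoint, so $\sum_{j=1}^J|A_j|\le R_n$.

Fix $\mathcal S$ and $b_{<j}$. This fixes $I_j$, and every possible value of $n$ is at least $t_{j-1}$. The set $Q_n\cap I_j$ can only shrink as $n$ increases. Hence $A_j$ is determined by its cardinality.

Moreover, $X_j$ is determined by $X_{j-1}$, $A_j$ and $S_n\cap A_j$. Suppose that two possible values $u<v$ of $n$ agree in these three data but give different sets $X_j$. The first difference between $S_u$ and $S_v$ then lies in $I_j$. It belongs to $Q_u$, and so to $A_j$, where the two sets agree. This is a contradiction.

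Gibbs' inequality against the law $\frac{31}{32}\,32^{-i}$, $i\ge0$, gives $H(|A_j|)\le5\,\mathbf E|A_j|+0.05$. Given $A_j$, the set $S_n\cap A_j$ takes $|A_j|$ more bits. Therefore

$$H(X_j\mid\mathcal S,b_{<j},X_{j-1})\le6\,\mathbf E|A_j|+0.05. \tag{6}$$

**Step 3: adding the scales.** Apply the chain rule to $X_1,b_1,\dots,X_J,b_J$, conditionally on $\mathcal S$. By (5) and (6),

$$J=H(b_1,\dots,b_J\mid\mathcal S)\le\sum_{j=1}^J\big(6\,\mathbf E|A_j|+0.97\big)\le6\,\mathbf E[R_n]+0.97J.$$

So $\mathbf E[R_n]\ge J/200$. Since $n$ is independent of $\mathcal S$, the same bound holds at some fixed time. □

Because Theorem 7 bounds a rank, it also rules out encodings that do not use bundles.

**Theorem 8.** *Let $L\ge6N$. Suppose that on every stream of $L$-bit integers, of unknown length $n\in[N,2N]$, a one-pass algorithm outputs a number whose law is within total variation distance $1/5$ of the total of an SRS of size $k(n)$. Then on some stream, at some time, it stores $\Omega(L\log(pN))$ bits in expectation. This holds even with free access to a random tape.*

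*Proof.* Let $x_1,\dots,x_{2N}$ be independent uniform $L$-bit integers. Let $S_n$ be the lexicographically first subset of $[n]$ whose total equals the output at time $n$, or the empty set if there is none. All subset totals are distinct except with probability at most $3^{2N}2^{-L}\le1/20$. Theorem 7 therefore gives a time $t$ with $\mathbf E[R_t]=\Omega(\log(pN))$.

Given the tape and $x_{t+1},\dots,x_{2N}$, encode $x_1,\dots,x_t$ by

- the memory state $W$ at time $t$, and the number $R=R_t$;
- $R$ pairs $(n,S_n)$ with $n\ge t$ whose restrictions to $[t]$ are linearly independent, using at most $3N$ bits each;
- the $t-R$ values $x_i$ outside the columns of the first nonsingular $R\times R$ minor of these restrictions.

The decoder resumes the algorithm from $W$. The listed sets are nonempty, so the corresponding outputs are their totals. The decoder subtracts the known values and solves a nonsingular system for the other $R$. Hence

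$$tL\le H(W)+\log_2(2N+1)+3N\,\mathbf E[R]+(t-\mathbf E[R])L,$$

which gives $H(W)=\Omega(L\log(pN))$. A string of expected length $B$ has entropy at most $2B+1$, and the theorem follows. □

Theorem 3 matches this bound, since a bundle total takes $L+O(\log N)$ bits.

### 5.3 Short Items

Theorem 8 does need an assumption on $L$. For short items, a multiple of the total of one small bundle can imitate the total of a large one. We use the following inequality, obtained by iterating Lemma 11 of (Cryan et al., 2021) for the uniform matroid.

**Lemma 3.** *(Cryan et al., 2021) Let $A$ be a random $a$-subset of $[n]$, and let $U$ be a uniform $m$-subset of $A$. The relative entropy of $U$ with respect to a uniform $m$-subset of $[n]$ is at most $m/a$ times that of $A$ with respect to a uniform $a$-subset.*

**Theorem 9.** *Fix $0<p<1$ and $0<\beta<1/10$. There is a one-pass algorithm that holds $O(1/\beta)$ totals and counters in expectation and has the following property. On any $n$ integers of $L$ bits with $L+\log_2n\le n^{1/2-5\beta}$, its output is within total variation distance $O_{p,\beta}(n^{-\beta})$ of the total of an SRS of size $k=\lfloor pn\rfloor$.*

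*Proof.* We may assume that $n$ is large. Put $L'=L+\log_2n$. Write $x(A)$ for the total of $A$, and $\nu_a$ for its law when $A$ is a uniform $a$-subset.

For such an $A$, let $U$ be a uniform $m$-subset of $A$. Applying Lemma 3 conditionally on $x(A)$ bounds the mutual information by

$$I(x(A);U)\le(m/a)\,H(x(A))\le mL'/a.$$

By Pinsker's inequality, conditioning on $U\subseteq A$ changes $\nu_a$ by at most $\sqrt{mL'/a}$ in total variation, on average over $U$. By complementation, conditioning on $U\cap A=\emptyset$ changes it by at most $\sqrt{mL'/(n-a)}$.

A uniform $(a+m)$-subset containing $U$ is the union of $U$ and a uniform $a$-subset avoiding $U$. Thus, if $a$ and $a+m$ lie in $[pn/2,(1+p)n/2]$ and $U$ is a uniform $m$-subset of $[n]$,

$$\mathbf E_U\,d_{TV}\big(\nu_{a+m},\ \nu_a+x(U)\big)=O_p\big(\sqrt{mL'/n}\big), \tag{7}$$

where $\nu+y$ denotes a translate.

The algorithm keeps one reservoir item, and the totals and sizes of independent Bernoulli samples. One sample, $A$, has rate $p$. The others, $U_i$ for $i\ge0$, have rates $\theta_i=2^{-(1+\beta)^i}$. We drop $U_i$ once $\theta_i>n^{-1/2}$, and we do not store empty samples. There are $O(1/\beta)$ rates in $[1/n,n^{-1/2}]$. Since $\theta_{i+1}\le2^{-\beta}\theta_i$, the smaller rates contribute $O(1/\beta)$ nonempty samples in expectation.

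At the end, let $V_1,\dots,V_h$ be the remaining $U_i$ of expected size at least $n^\beta$, in order of decreasing rate, followed by the reservoir item. Then $h=O(1/\beta)$. The expected size of $V_1$ is at least $n^{1/2-\beta}$, and consecutive expected sizes differ by a factor of at most $n^{2\beta}$.

Put $m_i=|V_i|$ and $\Delta=k-|A|$. By Chebyshev's inequality, with probability $1-O_\beta(n^{-\beta})$ every $m_i$ is within a factor two of its mean and $|\Delta|\le n^{1/2+\beta}$. If this fails, output zero. Otherwise, greedy division writes $|\Delta|=\sum_iq_im_i$ with integers $0\le q_i\le4n^{2\beta}$, and we output

$$x(A)+\operatorname{sign}(\Delta)\sum_iq_i\,x(V_i).$$

Given their sizes, all the sets are independent and uniform. Pass from $\nu_{|A|}$ to $\nu_k$ by taking, for each $i$, $q_i$ steps of size $m_i$. By (7), translation invariance and the triangle inequality, the error is at most a constant times

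$$\sum_iq_i\sqrt{m_iL'/n}\le\sum_i\sqrt{q_i|\Delta|L'/n}\le2h\,n^{-\beta}.\qquad\square$$

This algorithm imitates the law of the total without producing an actual sample, so it is consistent with Theorem 7.

## 6 Conclusion

The waiting list of ScaSRS can be replaced by $\Theta(\log k)$ indivisible bundles, with exact uniformity and no chance of failure. For mergeable statistics, this lowers the storage from $k$ or about $\sqrt k$ items to logarithmically many accumulators. For totals of long integers, no streaming algorithm does better. Our results are theoretical, and we have not run experiments. For fixed $p$, two questions about bit complexity remain open: the cost of approximate totals when items have between roughly $\sqrt n$ and $n$ bits, and the cost of exact totals for short items.

## References

Baillon, J.-B., Cominetti, R., and Vaisman, J. A sharp uniform bound for the distribution of sums of Bernoulli trials. *Combinatorics, Probability and Computing*, 25(3), 2016.

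Blanchet, J. and Sigman, K. On exact sampling of stochastic perpetuities. *Journal of Applied Probability*, 48A, 2011.

Brown, J. L. Note on complete sequences of integers. *American Mathematical Monthly*, 68(6), 1961.

Cryan, M., Guo, H., and Mousa, G. Modified log-Sobolev inequalities for strongly log-concave distributions. *Annals of Probability*, 49(1), 2021. Numbering as in arXiv:1903.06081.

Ensor, K. B. and Glynn, P. W. Simulating the maximum of a random walk. *Journal of Statistical Planning and Inference*, 85, 2000.

Fan, C. T., Muller, M. E., and Rezucha, I. Development of sampling plans by using sequential (item by item) selection techniques and digital computers. *Journal of the American Statistical Association*, 57(298), 1962.

Flajolet, P. and Martin, G. N. Probabilistic counting algorithms for data base applications. *Journal of Computer and System Sciences*, 31(2), 1985.

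Jones, B. and Carlsson, J. G. Minimum size generating partitions and their application to demand fulfillment. Preprint, 2019.

Meng, X. Scalable simple random sampling and stratified sampling. In *ICML*, 2013.

Oza, N. C. and Russell, S. Online bagging and boosting. In *AISTATS*, 2001.

Pătraşcu, M. and Demaine, E. D. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35(4), 2006.

Sanders, P., Lamm, S., Hübschle-Schneider, L., Schrade, E., and Dachsbacher, C. Efficient parallel random sampling: vectorized, cache-efficient, and online. *ACM Transactions on Mathematical Software*, 44(3), 2018.

Sunter, A. B. List sequential sampling with equal or unequal probabilities without replacement. *Applied Statistics*, 26(3), 1977.

Ting, D. Simple, optimal algorithms for random sampling without replacement. arXiv:2104.05091, 2021.

Vatutin, V. A. and Mikhailov, V. G. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27(4), 1982.

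Vitter, J. S. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11(1), 1985.
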